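\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theo}{Theorem}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for the MG-SpaIR Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MG-SpaIR restores an image by alternating a hard-thresholding step with a gradient step on the parameters of a neural network. Liao et al.\ proved that its loss converges and that its increments and stationarity residuals tend to zero. We give a shorter proof, with the same hypotheses and the same parameter ranges. Read backwards, the thresholding step is an ascent step along a subgradient of the loss, and one quadratic lower bound both identifies that subgradient and measures the ascent. The proof uses only the definition of the proximal operator, Taylor's formula, and the convergence of monotone sequences. It needs no auxiliary lemma and no subdifferential calculus.
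\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the convergence of MG-SpaIR, the image restoration algorithm of Liao, Huang, Fang, Prater-Bennette, Shen, and Xu~\cite{liao}. The algorithm fits a neural network to one degraded image, while an $\ell_0$ penalty keeps an auxiliary copy of the image gradient sparse. The loss is nonconvex in the network parameters and discontinuous in the auxiliary variable.

The main theorem of~\cite{liao} requires two facts about the thresholding step: it lowers the loss by a definite amount, and it produces a small subgradient. The usual treatment first recasts the step as a regularized minimization of the loss. It then obtains the first fact by comparing objective values, and the second from Fermat's rule and a sum rule for subdifferentials.

Our proof starts from the subgradient and deduces the decrease from it:
\begin{itemize}
\item \textbf{One estimate for both facts.} A three-line computation places a paraboloid under the loss at the thresholded point. Its slope there is a subgradient by definition, and its value at the previous iterate gives the decrease.
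\item \textbf{Fewer steps and prerequisites.} The reformulation of the update, Fermat's rule, and the sum rule are all dropped. Every grade of the network is covered at once.
\end{itemize}
The earlier proof was already elementary, and ours reaches the same energy inequality. The contribution is a more direct route to that inequality and its consequences, built from classical ideas; we do not claim a new convergence mechanism.

Section~\ref{sec:related} compares the known arguments. Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:conv} states the theorem and explains the idea. Section~\ref{sec:example} tests the constants on an example, and Section~\ref{sec:conclusion} sums up. The complete proof is Appendix~\ref{app:proof}.

\section{Related Work}\label{sec:related}

\noindent\textbf{Proximal alternating methods.}
The pattern of a sufficient decrease followed by a subgradient bound appears in Attouch, Bolte, Redont, and Soubeyran~\cite[Lemma~5 of the arXiv version]{abrs} and, for linearized steps, in Bolte, Sabach, and Teboulle~\cite{palm}. The iteration below is of the latter type. Both works obtain the subgradient separately from the decrease, through optimality conditions and calculus rules. They go on to prove convergence of the iterates under the Kurdyka--{\L}ojasiewicz property, which is not part of the theorem treated here.

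\smallskip
\noindent\textbf{Sparse regularization and multi-grade learning.}
Fang, Xu, and Yan~\cite{fxy} study the same relaxed thresholding step with a convex fidelity term. Fang and Xu~\cite{fx} analyze gradient descent for multi-grade networks under a Hessian bound on a compact convex set. The closest work is~\cite[Appendix~B]{liao}, which combines the two updates. Its Lemma~B.3 reformulates the thresholding step, its Theorem~B.4 proves convergence for a single grade, and its Theorem~B.5 transfers the result to several grades.

\smallskip
\noindent\textbf{Quadratic bounds.}
Subgradients defined by quadratic minorants are classical~\cite[Chapter~8]{rw}. Wang and Wang~\cite{ww} characterize nonconvex proximal mappings by global minorants of this kind; see also~\cite{wt}. Testing a subgradient inequality at the previous iterate is a standard device for the convex proximal point method, as in~\cite{guler}. We apply these two ideas to the thresholding step. The resulting lower bound is algebraically equivalent to the minimization property derived in~\cite{liao}, but it can be checked directly and already has the form in which it is used. For the gradient step we keep the textbook Taylor estimate, as~\cite{liao,fx} do.

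\section{Model and Algorithm}\label{sec:model}

Fix a grade of the network. Let $\theta\in\mathbb{R}^{d_2}$ collect its trainable parameters, and let $f(\theta)$ be the vectorized output image, including the contribution of the frozen earlier grades. With the auxiliary variable $u\in\mathbb{R}^{d_1}$, the loss of~\cite{liao} is
\begin{equation}\label{eq:loss}
\cL(u,\theta):=\frac12\|g-Af(\theta)\|^2+\frac{\beta}{2}\|u-Bf(\theta)\|^2+\lambda\Phi(u).
\end{equation}
Here $g$ is the observation, $A$ is the degradation matrix, $B$ is the finite-difference matrix, and $\beta,\lambda>0$. The norm is Euclidean, and $\Phi(u)=\|u\|_0$ is the number of nonzero entries of $u$. No property of $A$ or $B$ will be used. For $t>0$, set
\[
\prox_{t\Phi}(w):=\argmin_{v}\Bigl\{\Phi(v)+\frac1{2t}\|v-w\|^2\Bigr\}.
\]
Each iteration has two steps.

\smallskip
\noindent\textbf{$u$-step:} choose any
\begin{equation}\label{eq:ustep}
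u^{k+1}\in\prox_{\frac{\gamma\lambda}{\beta}\Phi}\bigl(\gamma Bf(\theta^k)+(1-\gamma)u^k\bigr).
\end{equation}
\noindent\textbf{$\theta$-step:} set
\begin{equation}\label{eq:tstep}
\theta^{k+1}=\theta^k-\eta\,\nabla_\theta\cL(u^{k+1},\theta^k).
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

The statement in~\cite{liao} does not specify which subdifferential is meant. We use the proximal one: $p\in\partial_u\cL(u,\theta)$ if, for some $c\ge0$ and all $h$ near $0$,
\begin{equation}\label{eq:subdiff}
\cL(u+h,\theta)-\cL(u,\theta)\ge\ip{p}{h}-\frac c2\|h\|^2.
\end{equation}
Since $\|h\|^2=o(\|h\|)$, such a $p$ is also a Fr\'echet subgradient, and hence a limiting subgradient. Conclusion (iii) below therefore holds for those larger subdifferentials too.

\begin{theo}[{\cite[Theorem~4.1]{liao}}]\label{thm:main}
Let $(u^k,\theta^k)_{k\ge0}$ satisfy \eqref{eq:ustep} and \eqref{eq:tstep}, and suppose that
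\begin{enumerate}[label=\textup{(A\arabic*)}]
\item the activation of the network, and hence $f$, is of class $C^2$;
\item all points $(u^k,\theta^k)$ and $(u^{k+1},\theta^k)$ lie in a compact convex set $\Omega$;
\item $\alpha:=\sup_\Omega\|\nabla_\theta^2\cL\|_2<\infty$, where $\|\cdot\|_2$ is the spectral norm.
\end{enumerate}
Let $0<\gamma<1$ and $0<\eta<2/\alpha$, with $2/0:=\infty$. Then, as $k\to\infty$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cL(u^k,\theta^k)$ tends to a limit $L^*\ge0$;
\item $\|u^{k+1}-u^k\|\to0$ and $\|\theta^{k+1}-\theta^k\|\to0$;
\item $\dist\bigl(0,\partial_u\cL(u^{k+1},\theta^k)\bigr)\to0$ and $\nabla_\theta\cL(u^{k+1},\theta^k)\to0$.
\end{enumerate}
\end{theo}

The proof, in Appendix~\ref{app:proof}, views both steps from the intermediate point $(u^{k+1},\theta^k)$. Define
\begin{equation}\label{eq:pq}
c:=\frac{\beta(1-\gamma)}{\gamma},\qquad
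p^k:=c\,(u^k-u^{k+1}),\qquad
q^k:=\nabla_\theta\cL(u^{k+1},\theta^k).
\end{equation}
From that point, adding $p^k/c$ to $u$ returns to the previous iterate, and subtracting $\eta q^k$ from $\theta$ gives the next one. We check that $p^k$ satisfies \eqref{eq:subdiff} with this $c$ and for \emph{every} $h$. Small $h$ show that $p^k$ is a subgradient, and $h=p^k/c$ shows that going back raises the loss. Going forward lowers it by Taylor's formula. Together,
\begin{equation}\label{eq:energy}
\cL(u^k,\theta^k)-\cL(u^{k+1},\theta^{k+1})
\ge\frac1{2c}\|p^k\|^2+\eta\Bigl(1-\frac{\alpha\eta}{2}\Bigr)\|q^k\|^2,
\end{equation}
from which all three conclusions can be read off.

\section{Example}\label{sec:example}

In \eqref{eq:loss}, take $d_1=d_2=1$, $f(\theta)=(\theta,1)^T$, $A=(1,0)$, $B=(0,1)$, $g=0$, $\beta=1$, and $\lambda=\gamma/2$. Then
\[
\cL(u,\theta)=\tfrac12\theta^2+\tfrac12(u-1)^2+\tfrac\gamma2\|u\|_0,\qquad\alpha=1.
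\]
Start at $(u^0,\theta^0)=(0,1)$. We have $\theta^k=(1-\eta)^k$, and the $u$-step is hard thresholding of $\gamma+(1-\gamma)u^k$ at level $\gamma$. For $\gamma\in(0,1]$ and $\eta\in(0,2]$, assumption (A2) holds with $\Omega=[0,1]\times[-1,1]$.

\smallskip
\noindent\textbf{Sharpness of the constants.}
For $\gamma<1$, the choice $u^1=\gamma$ is admissible. With it, both sides of \eqref{eq:energy} at $k=0$ equal $\gamma(1-\gamma)/2+\eta(1-\eta/2)$. Neither coefficient can therefore be increased for the general model \eqref{eq:loss}.

\smallskip
\noindent\textbf{Necessity of the open ranges.}
If $\eta=2$, then $\theta^k=(-1)^k$. If $\gamma=1$, then $u^k$ may alternate between $0$ and $1$. In both cases (ii) fails.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for MG-SpaIR follows from two quadratic estimates at one point: a lower bound in the sparse variable and an upper bound in the network parameters. The lower bound is itself the inequality that defines a subgradient, so stationarity needs no argument of its own.

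\appendix
\section{Analysis of the Algorithm}

The first subsection proves the theorem. The other two record by-products that the proof does not need.

\subsection{Proof of Convergence}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c$, $p^k$, $q^k$ be as in \eqref{eq:pq}. Fix $k$, and write $u=u^{k+1}$, $\theta=\theta^k$, $b=Bf(\theta)$, and $w=\gamma b+(1-\gamma)u^k$. By \eqref{eq:ustep}, $u$ minimizes $\lambda\Phi+\frac{\beta}{2\gamma}\|\cdot-w\|^2$. Hence, for every $h$,
\begin{equation}\label{eq:key}
\begin{aligned}
\cL(u+h,\theta)-\cL(u,\theta)
&=\beta\ip{u-b}{h}+\tfrac\beta2\|h\|^2+\lambda\Phi(u+h)-\lambda\Phi(u)\\
&\ge\beta\ip{u-b}{h}+\tfrac\beta2\|h\|^2-\tfrac\beta\gamma\ip{u-w}{h}-\tfrac{\beta}{2\gamma}\|h\|^2\\
&=\ip{p^k}{h}-\tfrac c2\|h\|^2,
\end{aligned}
\end{equation}
where the last line uses $\gamma(u-b)-(u-w)=(1-\gamma)(u^k-u)$. Thus $p^k\in\partial_u\cL(u,\theta)$ by definition.

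By (A2), the segment from $(u,\theta)$ to $(u,\theta^{k+1})=(u,\theta-\eta q^k)$ lies in $\Omega$. Taking $h=p^k/c$ in \eqref{eq:key}, and applying Taylor's formula on this segment with (A1) and (A3), we get
\begin{align*}
\cL(u^k,\theta^k)&\ge\cL(u,\theta)+\tfrac1{2c}\|p^k\|^2,\\
\cL(u^{k+1},\theta^{k+1})&\le\cL(u,\theta)-\eta\|q^k\|^2+\tfrac{\alpha\eta^2}{2}\|q^k\|^2.
\end{align*}
Subtracting gives \eqref{eq:energy}, whose two coefficients are positive. The nonnegative sequence $\cL(u^k,\theta^k)$ is therefore nonincreasing, which proves (i). Its successive differences tend to zero, so $p^k\to0$ and $q^k\to0$ by \eqref{eq:energy}. This proves (iii), and also (ii), since the increments are $-p^k/c$ and $-\eta q^k$.
\end{proof}

\subsection{Extension to Other Regularizers}

The proof uses only that $\Phi$ is finite and nonnegative. It thus applies unchanged to the $\ell_1$, minimax concave, and isotropic $\ell_0$ penalties tested in~\cite{liao}. Compactness of $\Omega$ is not used once $\alpha$ is finite. Summing \eqref{eq:energy} also gives the usual rate: for every $N\ge1$,
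\[
\min_{0\le k<N}\Bigl\{\frac1{2c}\|p^k\|^2+\eta\Bigl(1-\frac{\alpha\eta}{2}\Bigr)\|q^k\|^2\Bigr\}\le\frac{\cL(u^0,\theta^0)}{N}.
\]

\subsection{A Necessary Condition for Global Minimizers}

The two equalities in \eqref{eq:key} are identities in $u^k$, $u$, and $\theta$, valid for all $\gamma\in(0,1]$. The inequality between them, required for every $h$, is exactly \eqref{eq:ustep}. Setting $u^k=u=u^*$ and $\theta=\theta^*$ therefore shows that
\[
u^*\in\prox_{\frac{\gamma\lambda}{\beta}\Phi}\bigl(\gamma Bf(\theta^*)+(1-\gamma)u^*\bigr)
\]
if and only if $\cL(u^*+h,\theta^*)-\cL(u^*,\theta^*)\ge-\frac c2\|h\|^2$ for every $h$. A global minimizer of $\cL$ satisfies this because $c\ge0$. If $f$ is differentiable, it also satisfies $\nabla_\theta\cL(u^*,\theta^*)=0$. This recovers \cite[Theorem~B.2]{liao}; compare \cite[Proposition~1]{fxy}.

\end{document}
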